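# Reinforcement Learning on Many Timescales and Equilibria with Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider populations of Boltzmann Q-learners who play a normal form game, or any smooth population game, at a fixed temperature. Each agent has a learning rate $n^{-\rho}$, and the exponent $\rho$ varies between agents. We make no assumption that the faster agents converge. As the exponents become finely spread, in the same way in each population, the long-run empirical distributions of play almost surely approach the set of *nested equilibria*. In such an equilibrium every agent makes a smooth best response to its information, and faster agents know everything that slower agents know. Conversely, every nested equilibrium is approached under some perturbation of the rewards with small time average. Hence time-averaged play concentrates robustly at one point exactly when the game has no random nested equilibrium. In that case, given a nondegeneracy condition and a fine enough spread, the strategies converge almost surely to the Nash distribution. This applies to a family of games with any numbers of players and actions which contains those of Shapley and Jordan. We also give a two-population game in which the unperturbed algorithm can sustain a random equilibrium far from every Nash distribution.

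## 1 Introduction

Leslie and Collins [16] showed that reinforcement learners who cycle when they share a learning rate may converge when each has its own timescale. They ended by proposing that every learner should draw the decay exponent of its learning rate at random. Their analysis rests on an assumption, called **C**: whenever the slower learners are frozen, the faster ones have a globally attracting rest point. This is restrictive, and has to be checked game by game. It leaves open the main question raised by the proposal: what do learners on different timescales learn in a general game?

We answer this question when each role in the game is filled by many learners with finely spread exponents. The answer is that differences in speed act as differences in information. Play may fluctuate for ever. But a typical agent follows the fluctuations that are slower than itself, averages those that are faster, and responds correctly to the resulting conditional expectation. The long-run distribution of play is therefore close to an equilibrium of the game in which agents observe a random state with varying precision.

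Section 2 describes the algorithm, which is model-free. Section 3 proves an inequality that replaces assumption **C**: the squared errors of belief, summed over all timescales, are bounded independently of the number of timescales. Section 4 contains the main result. In every game, the nested equilibria are exactly the limits of long-run distributions of slightly perturbed learning, as the spread becomes fine and the perturbation vanishes.

Section 5 deduces a necessary and sufficient condition for robust convergence, in time average, to a single Nash distribution. Under a nondegeneracy condition we strengthen the conclusion to almost sure convergence of the strategies. Section 6 shows that both kinds of outcome occur. A single argument gives convergence in the games of Shapley [21] and Jordan [15], and in larger games whose equilibrium is unstable for the scheme of [16]. In another game the learners generate a random equilibrium themselves.

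### 1.1 Related work

Our agents use the individual Q-learning rule of Leslie and Collins [17]. The multiple-timescales results in [16, 17] build on Borkar's theorem [4], which needs the fast process to converge. Without that property, Artstein and Vigodner [1] and Borkar [5] describe the slow motion through the invariant measures of the fast one. Our identity (6) is the usual test-function identity of that theory. The theory does not by itself identify the limits as equilibria. Fudenberg and Takahashi [10] study populations with heterogeneous beliefs, and give conditions under which the heterogeneity disappears.

Hart and Mas-Colell [14] proved that smooth uncoupled dynamics on mixed strategies cannot always converge to Nash equilibrium. Viossat [22] showed that many standard dynamics can miss even the correlated equilibria. General convergence to Nash equilibrium has been obtained by random search [9, 11], and local stabilisation by anticipating the opponents' motion [20].

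Calibrated forecasting [8] and regret matching [13] lead to the set of correlated equilibria. The work closest to ours is that of Peng and Rubinstein [19] and Dagan *et al.* [7]. They show that a mixture of no-regret algorithms, restarted on separated timescales, has small swap regret; Peng [18] applies a similar mixture to calibration. The telescoping sum in Section 3 adapts their idea. We also keep track of the ordering of information between timescales. This gives a finer solution concept than correlated equilibrium, a converse, and convergence to Nash distribution in games with many correlated equilibria.

Equilibria driven by payoff-irrelevant signals, or sunspots, go back to Aumann [2] and Cass and Shell [6]. Woodford [23] showed that agents can learn to respond to an exogenous sunspot. Our agents observe no such signal. The index argument in Section 5 follows Azariadis and Guesnerie [3].

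### 1.2 Preliminaries

There are $N$ populations, and population $i$ has a finite action set $A^i$. Let $V=\prod_i\mathbb R^{A^i}$, with Euclidean norm $|\cdot|$ and dimension $D$. Let $X=\prod_i\Delta(A^i)$ be the set of strategy profiles, and let $\mathcal Q=[0,1]^D\subset V$.

A *game* is a $C^2$ map $F:V\to V$ with $F(X)\subset\mathcal Q$. Here $F^i(x)(a)$ is the expected reward for action $a$ in population $i$ when the average strategies are $x$. The main case is random matching in a normal form game with rewards $r^i\in[0,1]$, where $F^i(x)(a)=r^i(a,x^{-i})$.

Fix a temperature $\tau>0$, and write $v$ for entropy. For $q\in V$ put

$$\Phi^i(q)=\tau\log\sum_{a\in A^i}e^{q^i(a)/\tau}=\max_{\pi\in\Delta(A^i)}\{\pi\cdot q^i+\tau v(\pi)\}.$$

The maximiser is the Boltzmann smooth best response $\beta^i(q^i)$, and $\beta=(\beta^1,\dots,\beta^N)$ is the gradient of $\sum_i\Phi^i$. Write $b=\beta\circ F$. A *Nash distribution* is a fixed point of $b$, and one exists by Brouwer's theorem. Let $L\ge1$ be a Lipschitz constant for $\beta$ on $V$, and for $F$ on the set of points within distance 1 of $X$.

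**Definition** A *nested equilibrium* is an $X$-valued random variable $x$, together with $\sigma$-fields $(\mathcal G_t)_{0<t\le1}$ decreasing in $t$, such that almost surely

$$x=\int_0^1\beta\big(\mathbb E[F(x)\mid\mathcal G_t]\big)\,dt. \tag{1}$$

We write $\mathcal N$ for the set of laws of such $x$. The game is *sunspot-free* if $x$ is almost surely constant in every nested equilibrium.

The integral is taken in $L^2$. Its integrand is bounded, and is $L^2$-continuous outside a countable set because the second moment of $\mathbb E[F(x)\mid\mathcal G_t]$ is monotone in $t$.

Equation (1) describes populations whose agents have ranks $t$ uniform on $(0,1]$. An agent of rank $t$ knows $\mathcal G_t$ and makes a smooth best response, and $x$ is the resulting average strategy. In a normal form game the induced distribution of joint actions is a correlated equilibrium, up to the smoothing error $\tau\log\max_i|A^i|$.

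The constant nested equilibria are the Nash distributions. A lottery between Nash distributions that is observed by all ranks also satisfies (1). So a sunspot-free game has exactly one Nash distribution.

Distances between laws on $X$ are in the Wasserstein-1 metric, which metrises weak convergence. We will often use the following elementary fact. Suppose that $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, and nonnegative sequences satisfy $\alpha_{n+1}\le(1-\lambda_n)\alpha_n+\lambda_nh_n$. Then

$$\alpha_n\le\alpha_{n_1}+\max_{n_1\le l<n}h_l\quad(n>n_1),\qquad \limsup_n\alpha_n\le\limsup_n h_n. \tag{2}$$

## 2 A many-timescales learning algorithm

Each population has finitely many agents. Put $\kappa=e^{-1/\tau}/\max_i|A^i|$, and start the clock at some $n_0\ge\kappa^{-2}$.

**Many-timescales algorithm**

Each agent of population $i$ has an exponent $\rho\in(1/2,1)$ and initial estimates $Q_{n_0}\in[0,1]^{A^i}$. At step $n$ it draws $a_n$ from $\pi_n=\beta^i(Q_n)$, receives a reward $R_n\in[0,1]$, and sets

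$$Q_{n+1}(a)=Q_n(a)+n^{-\rho}\,\frac{I_{\{a_n=a\}}}{\pi_n(a)}\,\{R_n-Q_n(a)\}. \tag{3}$$

Let $x^i_n$ be the average of the strategies $\pi_n$ in population $i$. Given the past and $a_n$, the reward has mean $F^i(x_n)(a_n)$. Since $n^{-\rho}\le\kappa\le\pi_n(a)$, the estimates stay in $[0,1]$.

List the exponents in use as $\rho_1<\dots<\rho_K$, and put $\lambda^k_n=n^{-\rho_k}$. Thus timescale 1 is the *fastest*. Let $w^i_k$ be the fraction of population $i$ with exponent $\rho_k$. The *mesh* of the populations is

$$\gamma=\frac1K+\max_{i,k}\Big|\sum_{j\le k}w^i_j-\frac kK\Big|.$$

The proposal of [16] produces a small mesh. Indeed, if each population has $H$ agents, who draw their exponents independently from a common atomless law on $(1/2,1)$, then $\gamma\to0$ almost surely as $H\to\infty$ by the Glivenko–Cantelli theorem.

Let $W_k$ be the linear map on $V$ that multiplies block $i$ by $w^i_k$, and let $w_k=\max_iw_k^i$ be its norm. Then

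$$\sum_kW_k=I,\qquad w_k\le2\gamma,\qquad\sum_kw_k\le N. \tag{4}$$

We now remove the noise. Any sequence $u_n\in\mathcal Q$, with initial values $z^k_{n_0}\in\mathcal Q$, defines a *trajectory*

$$z^k_{n+1}=z^k_n+\lambda^k_n(u_n-z^k_n),\qquad y_n=\sum_kW_k\beta(z^k_n). \tag{5}$$

We call it an *$\varepsilon$-trajectory* if

$$\limsup_{T\to\infty}\frac1T\sum_{n_0\le n<n_0+T}|u_n-F(y_n)|\le\varepsilon.$$

This represents learning when the expected rewards are perturbed by at most $\varepsilon$ on average. A *long-run law* of a sequence is a weak limit point of the empirical distributions of its first $T$ terms.

**Lemma 1** *Run the algorithm (3), and take $u_n=F(x_n)$ in (5). Almost surely $Q_n-z^{k,i}_n\to0$ for every agent of population $i$ with exponent $\rho_k$. Hence $x_n-y_n\to0$, and (5) is a 0-trajectory. If each agent starts with $Q_{n_0}=z^{k,i}_{n_0}$, then for fixed populations $\sup_n|x_n-y_n|\to0$ in probability as $n_0\to\infty$.*

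**Proof** The difference $e_n=Q_n-z^{k,i}_n$ satisfies $e_{n+1}=(1-\lambda^k_n)e_n+\lambda^k_n\eta_{n+1}$, where $\eta_n$ is a bounded martingale difference sequence. Summation by parts gives, for $n>n_1\ge n_0$,

$$|e_n|\le|e_{n_1}|\prod_{l=n_1}^{n-1}(1-\lambda^k_l)+2\sup_{m\ge n_1}\Big|\sum_{l=n_1}^m\lambda^k_l\eta_{l+1}\Big|.$$

The product vanishes as $n\to\infty$. The martingale converges, since $\sum_l(\lambda_l^k)^2<\infty$, so the supremum vanishes almost surely as $n_1\to\infty$. For the last claim take $n_1=n_0$ and apply Doob's inequality. ∎

The results also apply to a single player in each role. Such a player keeps $K$ vectors of estimates, plays the average $x^i_n$ of their smooth best responses, and updates all of them by (3) with $x^i_n(a)$ in the denominator. Lemma 1 is unchanged, and $\gamma=1/K$ if the players use the same $K$ exponents.

## 3 Multiple timescales without a convergence assumption

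In this section $u_n\in\mathcal Q$ is arbitrary. Let $(u,z^1,\dots,z^K)$ be distributed according to any long-run law of $(u_n,z_n^1,\dots,z_n^K)$. Define

$$\mathcal H_k=\sigma(z^k,\dots,z^K),\qquad U_k=\mathbb E[u\mid\mathcal H_k],$$

with $\mathcal H_{K+1}$ trivial. Thus $U_k$ is the correct vector of action values for an observer who knows the estimates on timescale $k$ and all slower timescales. By using $z^k$ instead, an agent of population $i$ loses smoothed reward

$$\ell^i_k=\mathbb E\big[\Phi^i(U_k)-\beta^i(z^{k,i})\cdot U^i_k-\tau v(\beta^i(z^{k,i}))\big]\ge0.$$

**Theorem 2** *For every trajectory and every such long-run law,*

$$\sum_{k=1}^K\mathbb E|z^k-U_k|^2\le D,\qquad\text{and}\qquad\sum_{k=1}^K\ell^i_k\le1\quad\text{for each }i.$$

**Proof** Let $\psi$ be a $C^2$ function of $(z^k,\dots,z^K)$, with value $\psi_n$ at step $n$. Since $\lambda^j_n=o(\lambda^k_n)$ for $j>k$,

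$$n^{\rho_k}(\psi_{n+1}-\psi_n)=\nabla_{z^k}\psi(z_n^k,\dots,z_n^K)\cdot(u_n-z^k_n)+o(1).$$

The sequence $\psi_n$ is bounded, so summation by parts shows that the first $T$ terms on the left sum to $O(T^{\rho_k})=o(T)$. Therefore

$$\mathbb E\big[\nabla_{z^k}\psi\cdot(u-z^k)\big]=0. \tag{6}$$

We use (6) twice. First let $\psi$ be a coordinate of $z^k$ multiplied by a smooth function of $z^{k+1},\dots,z^K$. This gives $\mathbb E[z^k\mid\mathcal H_{k+1}]=U_{k+1}$. Next let $\psi=\phi(z^k)$, with $\phi$ convex and $C^2$. This gives $\mathbb E[\nabla\phi(z^k)\cdot(U_k-z^k)]=0$.

Write $B_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)\cdot(p-q)$. The two identities and Jensen's inequality yield

$$\mathbb EB_\phi(U_k,z^k)=\mathbb E\phi(U_k)-\mathbb E\phi(z^k)\le\mathbb E\phi(U_k)-\mathbb E\phi(U_{k+1}).$$

The right side telescopes, so

$$\sum_k\mathbb EB_\phi(U_k,z^k)\le\max_{\mathcal Q}\phi-\min_{\mathcal Q}\phi.$$

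The choice $\phi(q)=|q|^2$ gives the first claim, and $\phi=\Phi^i$ gives the second. ∎

Thus in any game, a population of $H$ agents with distinct exponents has average loss at most $1/H$. Some agents may be badly out of step with the fluctuations, but they must be few. By (4) and the Cauchy–Schwarz inequality we also have

$$\sum_kw_k\,\mathbb E|z^k-U_k|\le\sqrt{2\gamma ND}. \tag{7}$$

## 4 General games

To pass from Theorem 2 to equation (1) we must replace a sum over timescales by an integral, uniformly over information structures.

**Lemma 3** *Let $u$ be a $\mathcal Q$-valued random variable, let $(\mathcal G_t)$ be decreasing, and put $U(t)=\mathbb E[u\mid\mathcal G_t]$. Let $S_m=\frac1m\sum_{l=1}^m\beta(U(l/m))$. Then*

$$\mathbb E\Big|S_m-\int_0^1\beta(U(t))\,dt\Big|\le L\sqrt{D/m}, \tag{8}$$

$$\mathbb E\Big|\sum_kW_k\beta(U(k/K))-\int_0^1\beta(U(t))\,dt\Big|\le C_0\gamma^{1/3}, \tag{9}$$

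*where $C_0$ depends only on $L$, $N$ and $D$.*

**Proof** Put $U(0)=u$ and $\nu_l=\mathbb E|U((l-1)/m)-U(l/m)|^2$. Martingale increments are orthogonal, so $\sum_l\nu_l\le D$, and hence $\sum_l\sqrt{\nu_l}\le\sqrt{mD}$. For $t$ in $I_l=((l-1)/m,l/m]$, orthogonality also gives $\mathbb E|U(t)-U(l/m)|\le\sqrt{\nu_l}$. This proves (8).

In each population, the indices with $k/K\in I_l$ have total weight within $2\gamma$ of $1/m$. Since $|\beta|\le\sqrt N$,

$$\mathbb E\Big|\sum_kW_k\beta(U(k/K))-S_m\Big|\le LN\Big(\frac1m+2\gamma\Big)\sqrt{mD}+2\gamma m\sqrt N.$$

Take $m=\lceil\gamma^{-2/3}\rceil$ and use (8) to obtain (9). ∎

**Theorem 4** *Fix a game, a temperature and $\delta>0$. There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $\varepsilon\le\gamma_0$, every long-run law of $y_n$ on every $\varepsilon$-trajectory is within $\delta$ of $\mathcal N$.*

*In particular, if $\gamma\le\gamma_0$ then almost surely every long-run law of the strategies $x_n$ of the algorithm (3) is within $\delta$ of $\mathcal N$.*

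**Proof** Take a long-run law of $y_n$. By passing to a further subsequence of times, extend it to a long-run law as in Section 3. Then $y=\sum_kW_k\beta(z^k)$ and $\mathbb E|u-F(y)|\le\varepsilon$. Set $\mathcal G_t=\mathcal H_{\lceil tK\rceil}$, so that $U(k/K)=U_k$. By (7), (8) and (9), for every $m$,

$$\mathbb E|y-S_m|\le L\sqrt{2\gamma ND}+C_0\gamma^{1/3}+L\sqrt{D/m}. \tag{10}$$

Suppose the theorem is false. Then there is a sequence of such laws, with $\gamma,\varepsilon\to0$, for which the law of $y$ stays at distance at least $\delta$ from $\mathcal N$. The random element

$$\big(y,\ u,\ (U(q))_{q\in\mathbb Q\cap(0,1]}\big)$$

takes values in a compact metrisable space that does not depend on $K$. We may therefore assume that it converges in law, and we use the same letters for the limit.

In the limit $u=F(y)$, and (10) gives $\mathbb E|y-S_m|\le L\sqrt{D/m}$ for every $m$. For continuous $g$ and rationals $q_1,\dots,q_j\ge q$, the identity

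$$\mathbb E\big[(u-U(q))\,g(U(q_1),\dots,U(q_j))\big]=0$$

also passes to the limit. So if $\mathcal G'_t=\sigma(U(q):q\in\mathbb Q\cap[t,1])$, then $U(q)=\mathbb E[F(y)\mid\mathcal G'_q]$ for every rational $q$. Applying (8) to this family gives

$$\mathbb E\Big|y-\int_0^1\beta\big(\mathbb E[F(y)\mid\mathcal G'_t]\big)\,dt\Big|\le2L\sqrt{D/m}.$$

Since $m$ is arbitrary, the limit $y$ is a nested equilibrium. This is a contradiction. The statement about the algorithm follows from Lemma 1. ∎

The next theorem shows that no smaller closed set could replace $\mathcal N$ in the first statement of Theorem 4. Its proof uses the Kusmin–Landau inequality [12, Theorem 2.1]: if $\theta'$ is continuous, monotone and at distance at least $c>0$ from the integers on an interval, then the sum of $e^{2\pi\mathrm i\theta(n)}$ over the integers of that interval is $O(1/c)$, with an absolute constant.

**Theorem 5** *Let $\mu\in\mathcal N$ and $\delta>0$. All populations of sufficiently small mesh have a $\delta$-trajectory on which the empirical distribution of $y_n$ converges to a law within $\delta$ of $\mu$.*

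**Proof** Let $x$ be a nested equilibrium with law $\mu$. Put $u=F(x)$, $U_k=\mathbb E[u\mid\mathcal G_{k/K}]$ and $\hat y=\sum_kW_k\beta(U_k)$. By (9), when $\gamma$ is small both $\mathbb E|\hat y-x|$ and $\mathbb E|u-F(\hat y)|$ are less than $\delta/2$.

We first realise these variables on a torus, with independent uniform coordinates $\omega_0,\dots,\omega_K$. Generate $U_K,U_{K-1},\dots,U_1,u$ in that order, each from its conditional law given its predecessors, using $\omega_K,\omega_{K-1},\dots,\omega_1,\omega_0$ respectively. Write $u=f(\omega)$. By the martingale property, $U_k=f_k(\omega)$, where $f_k$ is the average of $f$ over $\omega_0,\dots,\omega_{k-1}$.

Replace $f$ by a Fejér mean of high order. This is a trigonometric polynomial with values in $\mathcal Q$, and the replacement changes $f$ and every $f_k$ arbitrarily little in $L^1$. With $g=\sum_kW_k\beta(f_k)$, we can thus arrange that $\mathbb E|f-F(g)|\le\delta$ and that the law of $g$ is within $\delta$ of $\mu$.

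We now move each coordinate at a speed lying between two learning rates. Choose

$$0<\sigma_0<\rho_1<\sigma_1<\dots<\rho_K<\sigma_K<1,$$

and put $\omega_j(n)=n^{1-\sigma_j}\bmod1$ and $u_n=f(\omega(n))$.

Consider a nonconstant character $\chi$ of the torus, and let $j$ be the least index on which it depends. Then $\chi_n=\chi(\omega(n))=e^{2\pi\mathrm i\theta(n)}$, where $\theta'$ is eventually monotone and is asymptotic to a nonzero multiple of $n^{-\sigma_j}$. Hence

$$|\chi_{n+1}-\chi_n|=O(n^{-\sigma_j}),\qquad\max_{n_0\le m\le n}\Big|\sum_{l=m}^n\chi_l\Big|=O(n^{\sigma_j}). \tag{11}$$

In particular $\omega(n)$ is equidistributed, by Weyl's criterion.

The recursion for $z^k$ is linear, so we can examine its response to each input $\chi_n$ separately.

- If $j\ge k$, then $|\chi_{n+1}-\chi_n|=o(\lambda^k_n)$. By (2), the response differs from $\chi_n$ by $o(1)$.
- If $j<k$, the response at step $n+1$ is $\sum_{m\le n}\chi_m\lambda^k_m\prod_{m<l\le n}(1-\lambda^k_l)+o(1)$. The weights increase in $m$, because $(m+1)^{\rho_k}\le m^{\rho_k}+1$. Summation by parts and (11) bound the sum by $O(\lambda^k_nn^{\sigma_j})=o(1)$.

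The characters that survive are exactly those retained in $f_k$. So $z^k_n-f_k(\omega(n))\to0$ for each $k$, and $y_n-g(\omega(n))\to0$. Both claims now follow from equidistribution. ∎

## 5 Convergence to Nash distribution

The two theorems reduce a question about learning to a question about equilibria.

**Corollary 6** *For a given game and temperature the following are equivalent.*

1. *The game is sunspot-free.*
2. *There is $x^*\in X$ such that, for every $\delta>0$ and all sufficiently small $\gamma$ and $\varepsilon$, every $\varepsilon$-trajectory satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{n_0\le n<n_0+T}|y_n-x^*|\le\delta.$$

*In that case $x^*$ is the unique Nash distribution.*

**Proof** The distance from the law of $y$ to the point mass at $x^*$ is $\mathbb E|y-x^*|$. By Theorems 4 and 5, the second statement therefore holds exactly when this point mass is the only element of $\mathcal N$. ∎

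To obtain convergence of the strategies themselves, we need a basin of attraction that does not shrink as timescales are added. It must also allow a small fraction of the agents to be far from equilibrium, since (7) controls only an average.

**Lemma 7** *Let $x^*$ be a Nash distribution, and put $u^*=F(x^*)$. Suppose that the Jacobian $J=b'(x^*)$ has no eigenvalue in $[1,\infty)$. There are $r,\gamma_1>0$ with the following property. If $\gamma\le\gamma_1$, and a trajectory satisfies $u_n-F(y_n)\to0$ and*

$$\sum_kw_k|z^k_n-u^*|<r\quad\text{for infinitely many }n,$$

*then $z^k_n\to u^*$ for every $k$.*

**Proof** Let $T_k=W_1+\dots+W_k$ and $T_0=0$. The matrices $I-tJ$, $0\le t\le1$, are invertible, and $\|T_k-(k/K)I\|\le\gamma$. So there is a constant $C$ such that $\|(I-T_kJ)^{-1}\|\le C/2$ for all $k$ whenever $\gamma$ is small.

Choose a closed ball $B\subset V$ about $x^*$, of radius $R\le1$, on which $\|b'-J\|\le1/C$. Let $\Pi$ be the nearest-point projection onto $B$, and put

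$$\tilde b(x)=b(\Pi x)+J(x-\Pi x).$$

Then $\tilde b-J$ is $(1/C)$-Lipschitz. By the contraction principle, each $I-T_k\tilde b$ is a bijection of $V$ with $C$-Lipschitz inverse. We may therefore define $\xi^k_n$ by

$$\xi^k_n=T_k\tilde b(\xi^k_n)+\sum_{j>k}W_j\beta(z^j_n). \tag{12}$$

Note that $\xi^0_n=y_n$ and $\xi^K_n=x^*$. Put

$$d^k_n=|z^k_n-F(\Pi\xi^k_n)|,\qquad s_n=\sum_kw_kd^k_n,\qquad\Gamma=CL^2.$$

If $\xi^k_n\in B$, then it solves equation (12) for index $k-1$ with $\beta(z^k_n)$ replaced by $\beta(F(\xi^k_n))$. Hence

$$|\xi^{k-1}_n-\xi^k_n|\le CLw_kd^k_n. \tag{13}$$

Call step $n$ *good* if $CLs_n\le R$. At a good step, downward induction from $k=K$ shows that every $\xi^k_n$ lies in $B$. Summing (13) then gives

$$|F(y_n)-F(\xi^k_n)|\le\Gamma\sum_{j\le k}w_jd^j_n.$$

Also $\xi^k_n$ is a Lipschitz function of the slower variables alone, so $|\xi^k_{n+1}-\xi^k_n|=o(\lambda^k_n)$. It follows from (5) that there is a sequence $e_n\to0$ such that, at every good step,

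$$d^k_{n+1}\le(1-\lambda^k_n)d^k_n+\lambda^k_n\Big(\Gamma\sum_{j\le k}w_jd^j_n+e_n\Big). \tag{14}$$

We use Gronwall's inequality in the index $k$. Take $\gamma\le1/(4\Gamma)$, so that $\Gamma w_k\le1/2$, and put $G=e^{2\Gamma N}$. For nonnegative numbers $\alpha_k$ and $h_k$,

$$\alpha_k\le h_k+\Gamma\sum_{j\le k}w_j\alpha_j\ \text{ for all }k\quad\Longrightarrow\quad\sum_kw_k\alpha_k\le G\sum_kw_kh_k. \tag{15}$$

Indeed, the partial sums $p_k=\sum_{j\le k}w_j\alpha_j$ satisfy $(1-\Gamma w_k)p_k\le p_{k-1}+w_kh_k$, and $(1-\Gamma w_k)^{-1}\le e^{2\Gamma w_k}$.

Define $r$ by $CLG(1+N\Gamma+N)r=R$. This number does not depend on the populations. Choose $n_1$ with $\sum_kw_k|z^k_{n_1}-u^*|<r$, and so large that $e_n\le r$ for all $n\ge n_1$. The point $x^*$ solves (12) when every $z^j_n$ is replaced by $u^*$, so $|\xi^k_{n_1}-x^*|\le CLr$. Thus $s_{n_1}\le(1+N\Gamma)r$, and step $n_1$ is good.

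Suppose that steps $n_1,\dots,n-1$ are good. By (2) and (14), the numbers $\alpha_k=\max_{n_1\le l\le n}d^k_l$ satisfy the hypothesis of (15) with $h_k=d^k_{n_1}+r$. So $s_n\le G(1+N\Gamma+N)r$, and step $n$ is good. By induction, (14) holds for all $n\ge n_1$.

Finally, by (2), the numbers $\alpha_k=\limsup_nd^k_n$ satisfy the hypothesis of (15) with $h_k=0$. They are therefore all zero. Now (13) gives $\xi^k_n\to x^*$, and so $z^k_n\to u^*$. ∎

Call a Nash distribution *nondegenerate* if 1 is not an eigenvalue of $b'(x^*)$ and every real eigenvalue greater than 1 is algebraically simple.

**Theorem 8** *Suppose that the game is sunspot-free and that its Nash distribution $x^*$ is nondegenerate. If the mesh is sufficiently small then, from any initial estimates, the algorithm (3) converges almost surely: the strategy of every agent of population $i$ tends to $x^{*i}$.*

**Proof** We first show that $J=b'(x^*)$ has no eigenvalue in $[1,\infty)$. For $t\in[0,1]$ consider the map of $X\times X$ into its relative interior given by

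$$x_\pm\longmapsto t\,b(x_\pm)+(1-t)\,\beta\Big(\frac{F(x_+)+F(x_-)}2\Big).$$

A fixed point is a nested equilibrium in which the ranks up to $t$ observe a fair coin. So $(x^*,x^*)$ is the only fixed point, and its fixed point index is $+1$. The derivative there acts as $J$ on vectors $(p,p)$, and as $tJ$ on vectors $(p,-p)$. Hence

$$\det(I-J)\det(I-tJ)\ge0\qquad(0\le t\le1).$$

Here it does not matter whether determinants are taken on $V$ or on the tangent space of $X$, since the latter contains the range of $J$. As $\det(I-J)\ne0$, the polynomial $\det(I-tJ)$ cannot change sign on $[0,1]$. By nondegeneracy any root in $(0,1)$ would be simple, so there is none.

Let $r$ be given by Lemma 7, and work on the almost sure event of Lemma 1. Take a long-run law as in Section 3. Under it $u=F(y)$, so $\mathbb E|U_k-u^*|\le L\,\mathbb E|y-x^*|$. By (4) and (7),

$$\mathbb E\sum_kw_k|z^k-u^*|\le\sqrt{2\gamma ND}+NL\,\mathbb E|y-x^*|.$$

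By Corollary 6 the right side is less than $r$ when $\gamma$ is small. The left side is a limit of time averages, so $\sum_kw_k|z^k_n-u^*|<r$ infinitely often. Lemmas 7 and 1 complete the proof. ∎

## 6 Some difficult games

We begin with a test for the absence of sunspots. It applies when $F$ is affine, as it is in every two-player normal form game.

**Proposition 9** *Let $F$ be affine and let $x^*$ be a Nash distribution. Suppose that there are $c>0$ and a matrix $M$, with $p\cdot Mp\ge0$ for all $p\in V$, such that*

$$(x-b(x))\cdot M(x-x^*)\ge c\,|x-x^*|^2\qquad\text{for all }x\in X. \tag{16}$$

*Then the game is sunspot-free and $x^*$ is nondegenerate.*

**Proof** Let $x$ be a nested equilibrium, and put $x_t=\mathbb E[x\mid\mathcal G_t]$. Since $F$ is affine, $x=\int_0^1b(x_t)\,dt$. The function $\phi(p)=(p-x^*)\cdot M(p-x^*)$ is convex. Conditioning on $\mathcal G_t$, and then using (16) and Jensen's inequality, we find

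$$\begin{aligned}
\mathbb E\phi(x)&=\int_0^1\mathbb E\big[(b(x_t)-x^*)\cdot M(x_t-x^*)\big]\,dt\\
&\le\int_0^1\big(\mathbb E\phi(x_t)-c\,\mathbb E|x_t-x^*|^2\big)\,dt\\
&\le\mathbb E\phi(x)-c\int_0^1\mathbb E|x_t-x^*|^2\,dt.
\end{aligned}$$

So $x_t=x^*$ for almost every $t$, and $x=b(x^*)=x^*$.

Suppose that $b'(x^*)p=\theta p$ with $p\ne0$ and $\theta\ge1$. Then $p$ is tangent to $X$, and (16) gives $(1-\theta)\,p\cdot Mp\ge c|p|^2$, which is impossible. ∎

If $M$ is symmetric, (16) gives a quadratic Lyapunov function for the smooth best response dynamics $\dot x=b(x)-x$. The proposition does not require symmetry, and so it can apply when these dynamics cycle.

### 6.1 Ring games

The *ring game* has $N\ge2$ players, each with action set $\mathbb Z/m\mathbb Z$, where $m\ge2$. The rewards are

$$r^i(a)=I_{\{a^i=a^{i+1}\}}\quad(i<N),\qquad r^N(a)=I_{\{a^N=a^1+1\}}.$$

For $m=2$ this is $N$-player matching pennies [15, 16]. For $N=2$ and $m=3$ it is Shapley's game [21], after relabelling.

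**Theorem 10** *Every ring game is sunspot-free at every temperature. For each ring game and temperature, the algorithm (3) with sufficiently small mesh converges almost surely to the uniform Nash distribution.*

**Proof** Here $F(x)=Px$, where $P$ is the permutation matrix given by $(Px)^i=x^{i+1}$ for $i<N$ and $(Px)^N(a)=x^1(a-1)$. The convex function $\Phi=\sum_i\Phi^i$ satisfies $\Phi(Px)=\Phi(x)$, and $b(x)=\nabla\Phi(Px)$.

Take $M=I-P$, and let $x^*$ be uniform. Then $Mx^*=0$ and $p\cdot Mp=\frac12|Mp|^2$. Moreover

$$(x-b(x))\cdot Mx=\tfrac12|Mx|^2+\nabla\Phi(Px)\cdot(Px-x)\ge\tfrac12|Mx|^2+\Phi(Px)-\Phi(x)=\tfrac12|M(x-x^*)|^2.$$

The only fixed vectors of $P$ are the constant ones, so $M$ is injective on the tangent space of $X$. Thus (16) holds, and Proposition 9 and Theorem 8 apply. ∎

Three comparisons show what this adds to the earlier methods.

First, one timescale for each player is not enough. For $N=2$, the equation obtained in [16] for the slow player has the eigenvalue $e^{2\pi\mathrm i/m}/(m\tau)^2-1$ at the uniform strategy. The equilibrium is therefore linearly unstable for $m\ge5$ and small $\tau$.

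Second, the faster agents need not have a unique limit, so an assumption like **C** is unavailable. Take $N=2$ and $m=3$, and freeze nine tenths of the two populations near the strategies $(0,0.49,0.51)$ and $(0.49,0.51,0)$. The remaining agents then have two strict equilibria, the action pairs $(0,0)$ and $(1,2)$. Both persist for small $\tau$.

Third, convergence to the set of correlated equilibria would not suffice. In Shapley's game the uniform distribution on the six outcomes where somebody scores is a correlated equilibrium.

### 6.2 A game in which learning creates a sunspot

Theorem 5 uses perturbations. We finish by showing that random equilibria are needed to describe the unperturbed algorithm too. In this example an agent's reward also depends on its own population.

There are two populations, with actions $\pm1$ and mean actions $s_1,s_2\in[-1,1]$. Let $h(s)=(3s-s^3)/2$, which is the mean of the majority of three independent actions with mean $s$. Put

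$$g_1(s)=0.9\,h(s_1)+s_2,\qquad g_2(s)=0.9\,h(s_2)-s_1,\qquad F^i(x)(\pm1)=\tfrac12\pm\tfrac14g_i(s).$$

Thus each agent plays matching pennies against the other population, and is also rewarded for agreeing with the majority of a sample from its own.

**Theorem 11** *Let $\tau$ be sufficiently small. Then every Nash distribution of this game has $\|s\|_\infty<0.1$. Fix any populations, and start every agent with $Q(+1)=1$ and $Q(-1)=0$. With probability tending to 1 as $n_0\to\infty$, the algorithm (3) has $\|s_n\|_\infty\ge0.39$ for all $n$.*

**Proof** Nash distributions satisfy $s_i=\tanh(g_i(s)/4\tau)$. Any limit point as $\tau\to0$ therefore has $s_i=\operatorname{sign}g_i(s)$ whenever $g_i(s)\ne0$. If $s_1=1$, then $g_2<0$, so $s_2=-1$ and $g_1<0$, a contradiction. The symmetry $(s_1,s_2)\mapsto(s_2,-s_1)$ excludes the other three sides of the square. Hence $g_1=g_2=0$, and

$$-0.9\,s_1h(s_1)=s_1s_2=0.9\,s_2h(s_2).$$

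This forces $s=0$, and proves the first claim.

Start (5) from the agents' initial estimates, and put $\zeta^{k,i}_n=2\{z^{k,i}_n(+1)-z^{k,i}_n(-1)\}$. Then

$$\zeta^{k,i}_{n+1}=(1-\lambda^k_n)\zeta^{k,i}_n+\lambda^k_ng_i(s_n).$$

Let $[\zeta]$ denote $\zeta$ truncated to $[-0.05,0.05]$, and define

$$\tilde s_{n,i}=\sum_kw^i_k\tanh\big([\zeta^{k,i}_n]/4\tau\big),\qquad p_n=\|\tilde s_n\|_\infty.$$

Take $\tau$ so small that $\tanh(0.05/4\tau)\ge0.995$. By Lemma 1, with probability tending to 1 we have $\|\tilde s_n-s_n\|_\infty\le0.01$ for all $n$. We work on this event.

Suppose that $p_n\in[0.4,0.6]$ and $\tilde s_{n,i}=p_n$. The function $g_i$ is $2.35$-Lipschitz on the square in the supremum norm, so

$$g_i(s_n)\ge0.9\,h(p_n)-p_n-0.0235=p_n(0.35-0.45p_n^2)-0.0235>0.05.$$

None of the truncated values $[\zeta^{k,i}_n]$ can then decrease at this step, and so $p_{n+1}\ge p_n$. The case $\tilde s_{n,i}=-p_n$ is symmetric.

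For large $n_0$, each step changes $p_n$ by at most $0.2$. Since $p_{n_0}\ge0.995$, induction gives $p_n\ge0.4$ for all $n$, and hence $\|s_n\|_\infty\ge0.39$. ∎

By Theorem 4, as the mesh tends to zero the long-run laws on this event accumulate on nested equilibria supported in $\{\|s\|_\infty\ge0.39\}$. These equilibria are necessarily random, and they give no weight to a neighbourhood of the Nash distributions. Nevertheless, by Theorem 2, the average loss of the agents tends to zero. The fluctuations of play themselves act as the sunspot.

## 7 Conclusion

We have described the long-run behaviour of Q-learners on many finely spread timescales in an arbitrary smooth game, with no assumption on the fast dynamics. Their empirical distributions approach the nested equilibria, and every nested equilibrium can arise once perturbations with small time average are allowed. Random equilibria are therefore the only obstruction to robust convergence, in time average, to a single point. When they are absent and the Nash distribution is nondegenerate, sufficiently many agents choosing their exponents at random will converge to it.

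Some questions remain. We have not determined which nested equilibria the unperturbed algorithm selects. In particular, in a game with several Nash distributions Theorem 4 does not say that play converges to one of them. The required mesh depends on the game and the temperature, and we give no rate of convergence. Nearby exponents separate very slowly, so a version of Theorem 2 for learning rates in bounded ratio would be of practical value.
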